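# A Short Proof of Asymptotic Optimality for Bayesian Subgoal Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A sampling rule that looks only one step ahead might stop learning before it has found the best design. Wang, Poloczek and Jiang (2019) proved that this does not happen to their algorithm BESD, a knowledge gradient rule with sampling costs: its recommendation is asymptotically optimal up to a discretization error. Their proof, like the related proofs known to us, constructs a limiting posterior and passes to the limit in the acquisition function. We prove the full theorem without either step. The main tool is an elementary inequality for a single iteration. If some design has expected improvement at least $\varepsilon$ over the current recommendation, then measuring one of the two designs gains at least a constant that does not depend on the history. The total gain is finite, so this happens only finitely often.

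## 1 Introduction

This paper concerns the guarantee of Wang et al. (2019) for *Bayesian exploratory subgoal design* (BESD), an algorithm that tunes the subgoals given to a reinforcement learning (RL) agent. Three features of their setting matter for the analysis: (1) beliefs about different designs are correlated, possibly with a singular covariance matrix; (2) experiments differ in length, noise and cost; and (3) the algorithm is greedy and is never forced to explore. Their main theorem says that the recommendation is nevertheless optimal in the limit, up to an error proportional to the mesh of the search grid.

The difficulty lies in showing that a small one-step gain certifies a good recommendation. One noisy measurement can be nearly worthless when many measurements together are valuable. Earlier proofs deal with this by moving to time infinity, where the gain is exactly zero. We show that a direct estimate at finite time is easier.

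**Main Contributions.**

1. We bound the one-step gain from below in terms of the expected improvement of any design over the recommendation (Proposition 1). The proof uses the Cauchy–Schwarz inequality and the regression formula for two jointly normal variables.

2. We deduce both theorems of Wang et al. (2019) at full strength. The proof uses no martingale convergence theorem, limiting posterior, uniform integrability, or continuity of the acquisition function. Noiseless observations, singular covariances and ties need no separate treatment.

3. As by-products, the same argument gives a finite-budget regret bound and recovers the known consistency theorem on compact design spaces.

Section 2 compares the argument with earlier ones, and Section 3 sets up the problem. Section 4 gives the algorithm, the inequality and the theorems. Appendix A finishes the consistency proof, Appendix B proves a standard fact about sample paths, and Appendix C contains the by-products.

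## 2 Related Work

Consistency of the knowledge gradient on a finite set is due to Frazier et al. (2008) for independent normal beliefs and to Frazier et al. (2009) for correlated ones. Frazier and Powell (2011) give a general sufficient condition for consistency. Poloczek et al. (2017) allow several information sources with different costs, and Wang et al. (2019) adapt their argument to BESD; see Wang et al. (2023) for the journal version. Pearce et al. (2019) prove a guarantee of the same form for common random numbers.

The closest work, and the most economical approach we know, is the supermartingale method of Bect et al. (2019). Buckingham et al. (2023, 2024) extend it to cost-weighted and two-stage problems. This approach and that of Wang et al. (2019) share five steps:

1. Construct a limiting posterior by martingale convergence.
2. Show that the gains tend to zero.
3. Justify passing to the limit in the gain.
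4. Characterize the posteriors at which every gain is zero.
5. Return from the limiting posterior to the recommendations.

Restricting to a finite design set makes these steps less technical but removes none of them. Our proof omits steps 1 and 3, replaces step 4 by Proposition 1, and reduces step 5 to one displayed line.

Several of our ingredients are borrowed. The telescoping sum we use for step 2 is the supermartingale argument of Bect et al. (2019). Comparing two designs and exploiting the unbounded normal tail is the mechanism of step 4 in the earlier proofs, and Proposition 1 is a quantitative form of it. The variance estimate in (4) is the bound of Scarf (1958), with the proof of Gallego and Moon (1993). The first-passage decomposition in (7) is the one behind Doob's maximal inequality. Charging regret to a gain with a finite total is familiar from Russo and Van Roy (2016). What we add is the observation that Scarf's bound cancels the gap between posterior means, which makes the estimate uniform over histories.

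Finite-time analyses of the knowledge gradient include Wang and Powell (2016), based on submodularity, and Li and Gao (2022), for independent arms. Takeno (2026) describes finite-sample analysis under the usual Gaussian process model as open; Appendix C gives a slow rate for finite design sets. Osband (2026, Lemma 11) bounds the knowledge gradient *above* by an expected improvement for independent arms, which is the opposite direction to ours.

## 3 Problem Formulation

### 3.1 Subgoal Designs

A subgoal design is a point $\theta$ of a compact set $\Theta\subset\mathbb R^m$. Its score $f(\theta,\tau)$ is the expected performance of an RL agent trained with that design for $\tau$ interactions. The aim is to maximize
$$X_\theta:=f(\theta,\tau_{\max}).$$
No other property of the RL problem enters the theorems.

### 3.2 Sequential Experiments

Fix a finite nonempty set $\Theta'\subseteq\Theta$. Let $\mathcal T$ and $\mathcal Q$ be finite sets of positive integers with largest elements $\tau_{\max}$ and $q_{\max}$. An experiment $z=(\theta,\tau,q)\in\Theta'\times\mathcal T\times\mathcal Q$ averages $q$ runs of length $\tau$ and costs $q\tau$. If performed in iteration $n+1$, it returns
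$$Y^{n+1}(z)=f(\theta,\tau)+\sqrt{\lambda(\theta,\tau)/q}\;Z^{n+1}.$$
Here $\lambda\ge0$ is finite and known, and $Z^1,Z^2,\dots$ are independent standard normal variables, independent of $f$.

The history $H^n$ records the first $n$ experiments and their outcomes. It may also contain finitely many initial observations at fixed points, and an independent random seed for breaking ties. A subscript $n$ on $\mathbb E$, $\mathbb P$, $\operatorname{Var}$ or $\operatorname{Cov}$ denotes conditioning on $H^n$. We write $x^+=\max(x,0)$, and $\Phi$ for the standard normal distribution function.

## 4 The BESD Algorithm and Its Guarantee

### 4.1 The Model

As in the analysis of Wang et al. (2019), $f$ is a Gaussian process with a fixed mean and covariance, and all probabilities refer to this model. We use the following textbook fact. If $(V,Y)$ is jointly normal and $\operatorname{Var}Y>0$, then
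$$\mathbb E[V\mid Y]=\mathbb EV+\frac{\operatorname{Cov}(V,Y)}{\operatorname{Var}Y}\,(Y-\mathbb EY).\tag{1}$$
Moreover, conditioning a Gaussian family on one of its members leaves it Gaussian and increases no variance. By induction, $f$ is Gaussian given $H^n$, and $\operatorname{Var}_nX_\theta\le\operatorname{Var}X_\theta$. Every experiment $(\theta,\tau_{\max},q_{\max})$ therefore has an outcome with conditional variance at most the constant
$$\sigma^2:=\max_{\theta\in\Theta'}\bigl\{\operatorname{Var}X_\theta+\lambda(\theta,\tau_{\max})/q_{\max}\bigr\}.$$

### 4.2 Asymptotic Optimality

After $n$ iterations, BESD recommends a design $\theta_n^*\in\Theta'$ attaining $\mu_n^*:=\max_{\theta\in\Theta'}\mathbb E_nX_\theta$. The *gain in score* of an experiment is
$$\operatorname{GiS}^n(z)=\mathbb E_n\Bigl[\max_{\theta\in\Theta'}\mathbb E_n\bigl[X_\theta\mid Y^{n+1}(z)\bigr]\Bigr]-\mu_n^*,\tag{2}$$
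which is nonnegative by Jensen's inequality. The next experiment is
$$z^{n+1}\in\arg\max_{z=(\theta,\tau,q)}\frac{\operatorname{GiS}^n(z)}{q\tau}.\tag{3}$$
Ties in both choices may be broken by any measurable function of $H^n$.

We begin with a statement about one iteration.

**Proposition 1.** *Fix a history $H^n$, and let $a=\theta_n^*$, $b\in\Theta'$ and $\varepsilon>0$. If $\mathbb E_n[(X_b-X_a)^+]\ge\varepsilon$, then for some $c\in\{a,b\}$,*
$$\operatorname{GiS}^n(c,\tau_{\max},q_{\max})\ \ge\ \varepsilon\,\Phi\Bigl(-\frac{\sigma}{2\varepsilon}\Bigr).$$

**Proof.** Put $D=X_b-X_a$, $\Delta=-\mathbb E_nD\ge0$ and $Y_c=Y^{n+1}(c,\tau_{\max},q_{\max})$. Since $|D|=2D^+-D$, we have $\mathbb E_n|D|\ge2\varepsilon+\Delta$. Independence of the noise and the Cauchy–Schwarz inequality give
$$\operatorname{Cov}_n(D,Y_b)-\operatorname{Cov}_n(D,Y_a)=\operatorname{Var}_nD\ge(2\varepsilon+\Delta)^2-\Delta^2=4\varepsilon(\varepsilon+\Delta).\tag{4}$$
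Hence $|\operatorname{Cov}_n(D,Y_c)|\ge2\varepsilon(\varepsilon+\Delta)$ for some $c\in\{a,b\}$. In particular, $0<\operatorname{Var}_nY_c\le\sigma^2$.

By (1), $\hat D:=\mathbb E_n[D\mid Y_c]$ is normal with mean $-\Delta$ and standard deviation $s\ge2\varepsilon(\varepsilon+\Delta)/\sigma$. The gap $\Delta$ now cancels:
$$\mathbb P_n(\hat D\ge\varepsilon)=\Phi\Bigl(-\frac{\varepsilon+\Delta}{s}\Bigr)\ge\Phi\Bigl(-\frac{\sigma}{2\varepsilon}\Bigr).$$
Keeping only $a$ and $b$ in the maximum in (2) leaves $\mathbb E_n[X_a\mid Y_c]+\hat D^+$, whose first term has mean $\mu_n^*$. So the gain is at least $\mathbb E_n[\hat D^+]\ge\varepsilon\,\mathbb P_n(\hat D\ge\varepsilon)$. ∎

The next two theorems are those of Wang et al. (2019), with the same numbering. The first holds for every prior mean and covariance, and is proved in Appendix A.

**Theorem 1.** *Almost surely, $f(\theta_N^*,\tau_{\max})=\max_{\theta\in\Theta'}f(\theta,\tau_{\max})$ for all sufficiently large $N$. In particular, $\lim_{N\to\infty}f(\theta_N^*,\tau_{\max})$ exists and is at least $f(\bar\theta,\tau_{\max})$ for every $\bar\theta\in\Theta'$.*

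For the second theorem we adopt their regularity assumptions: $X$ has mean zero and a four times differentiable covariance. Differentiability is understood on an open neighborhood of $\Theta$ on which $X$ is defined, and we take the continuous version of $X$. Let $\theta^{\mathrm{OPT}}$ maximize $X$ over $\Theta$, and let $d=\max_{\theta\in\Theta}\min_{\theta'\in\Theta'}|\theta-\theta'|$.

**Theorem 2.** *For every $p\in[0,1)$ there is a constant $K_p$, depending only on $p$, $\Theta$ and the covariance, such that with probability at least $p$,*
$$\lim_{N\to\infty}f(\theta_N^*,\tau_{\max})\ \ge\ f(\theta^{\mathrm{OPT}},\tau_{\max})-K_p\,d.$$

**Proof.** This reduction is the same as in Wang et al. (2019). The Lipschitz constant $\Lambda$ of $X$ on $\Theta$ is almost surely finite (Appendix B), so we can choose $K_p$ with $\mathbb P(\Lambda\le K_p)\ge p$. Some $\bar\theta\in\Theta'$ lies within distance $d$ of $\theta^{\mathrm{OPT}}$. By Theorem 1, almost surely
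$$\lim_{N\to\infty}X_{\theta_N^*}\ge X_{\bar\theta}\ge X_{\theta^{\mathrm{OPT}}}-\Lambda d.\qquad∎$$

Any explicit upper bound on the $p$-quantile of $\Lambda$ can serve as $K_p$.

## 5 Conclusion

BESD is consistent because each iteration with a fixed amount of room for improvement earns a fixed expected gain, and the total gain available is finite. The costs enter only through the ratio of the largest to the smallest. Nothing is required of the shorter experiments, which may be arbitrarily uninformative about the objective. The resulting finite-budget rate is only logarithmic, and we do not claim that it is sharp.

## A Proof of Theorem 1

**Step 1: all gains tend to zero.** Let $G_n=\operatorname{GiS}^n(z^{n+1})=\mathbb E_n\mu_{n+1}^*-\mu_n^*\ge0$. For every $N$,
$$\sum_{n<N}\mathbb EG_n=\mathbb E\mu_N^*-\mathbb E\mu_0^*\le2\,\mathbb E\max_{\theta\in\Theta'}|X_\theta|<\infty,\tag{5}$$
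so $\sum_nG_n<\infty$ almost surely. Let $\kappa$ be the ratio of the largest cost to the smallest. The rule (3) then gives
$$\max_z\operatorname{GiS}^n(z)\le\kappa G_n\longrightarrow0\quad\text{almost surely.}\tag{6}$$

**Step 2: a design recommended infinitely often is optimal.** Fix $a,b\in\Theta'$ and $\varepsilon>0$, and set
$$W=(X_b-X_a)^+,\qquad A=\{\theta_n^*=a\text{ infinitely often}\},\qquad T=\inf\{n:\mathbb E_nW<\varepsilon\}.$$
On $A\cap\{T=\infty\}$, Proposition 1 shows that the largest gain is at least $\varepsilon\,\Phi(-\sigma/(2\varepsilon))>0$ infinitely often. By (6), this event has probability zero. Since $\{T=n\}$ is determined by $H^n$,
$$\mathbb E[W\mathbf 1_A]\le\sum_{n\ge0}\mathbb E\bigl[W\mathbf 1_{\{T=n\}}\bigr]=\sum_{n\ge0}\mathbb E\bigl[(\mathbb E_nW)\mathbf 1_{\{T=n\}}\bigr]\le\varepsilon.\tag{7}$$
As $\varepsilon$ is arbitrary, $X_a\ge X_b$ almost surely on $A$.

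There are finitely many pairs $(a,b)$, so almost surely every design recommended infinitely often maximizes $X$ over $\Theta'$. Because $\Theta'$ is finite, only such designs are recommended from some iteration on. ∎

## B Lipschitz Sample Paths

Wang et al. (2019) take the following standard fact as known. We include the usual proof for completeness.

**Lemma 1.** *Let $X$ be a centered Gaussian process on an open set $U\subseteq\mathbb R^m$ with covariance $k\in C^3(U\times U)$. Then $X$ has a continuous version, which is almost surely Lipschitz on every compact subset of $U$.*

**Proof.** Kolmogorov's criterion (Kallenberg, 2002, Theorem 3.23) says that a process $V$ on a box in $\mathbb R^m$ has a continuous version if $\mathbb E|V_s-V_t|^\alpha\le C|s-t|^{m+\beta}$ for some $\alpha,\beta,C>0$. A centered Gaussian process with $C^1$ covariance satisfies $\mathbb E|V_s-V_t|^2\le C|s-t|$ on each closed box, so it meets the criterion with $\alpha=2m+2$ and $\beta=1$. In particular, we may take $X$ continuous.

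As $h,h'\to0$, the covariance of $(X_{s+he_i}-X_s)/h$ and $(X_{t+h'e_i}-X_t)/h'$ tends to $\partial_{s_i}\partial_{t_i}k(s,t)$. These difference quotients are therefore Cauchy in $L^2$. Their limit $V^i$ is a centered Gaussian process with the $C^1$ covariance $\partial_{s_i}\partial_{t_i}k$, so we may take it continuous too.

For each axis-parallel segment in $U$,
$$X_{s+he_i}-X_s=\int_0^hV^i_{s+ue_i}\,du\quad\text{almost surely,}$$
because the Riemann sums converge to the left side in $L^2$ and to the right side pathwise. Outside one null set, this holds for all segments with rational endpoints, and hence for all such segments by continuity. Thus $X$ has continuous partial derivatives. It is then locally Lipschitz, and so Lipschitz on compact sets. ∎

## C Two By-Products

Neither result in this appendix is needed for Theorems 1 and 2.

**Proposition 2.** *Let $L=|\Theta'|$ and $r_N=\mathbb E[\max_{\theta\in\Theta'}X_\theta-X_{\theta_N^*}]$. For all $N\ge1$ and $t>0$,*
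$$r_N\le L\Bigl(\frac{\sigma}{2t}+\frac{\kappa\,r_0}{N\,\Phi(-t)}\Bigr).$$
*Taking $t=\sqrt{\log N}$ gives $r_N=O(1/\sqrt{\log N})$.*

**Proof.** Fix $b\in\Theta'$ and put $\rho=\mathbb E_n[(X_b-X_{\theta_n^*})^+]$. If $\rho>\sigma/(2t)$, then Proposition 1 with $\varepsilon=\rho$ and (6) give $\kappa G_n\ge\rho\,\Phi(-t)$. In all cases, therefore,
$$\rho\le\frac{\sigma}{2t}+\frac{\kappa G_n}{\Phi(-t)}.$$
We have $\max_bX_b-X_{\theta_n^*}\le\sum_b(X_b-X_{\theta_n^*})^+$. Also $\mathbb EG_n=r_n-r_{n+1}$, since $\mathbb EX_{\theta_n^*}=\mathbb E\mu_n^*$. Summing over $b$ and taking expectations yields
$$r_n\le L\Bigl(\frac{\sigma}{2t}+\frac{\kappa\,(r_n-r_{n+1})}{\Phi(-t)}\Bigr).$$
Average over $n<N$, and use that $r_n$ is nonnegative and nonincreasing. The last claim follows from $\Phi(-\sqrt{\log N})\sim(2\pi N\log N)^{-1/2}$. ∎

The second result is known (Bect et al., 2019; Buckingham et al., 2023). It shows that our argument does not depend on the grid being finite.

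**Proposition 3.** *Replace $\Theta'$ by the compact set $\Theta$ throughout. Suppose that $f$ has continuous paths in $\theta$, that $\lambda$ is continuous, and that each experiment is chosen measurably and attains at least a fixed positive fraction of the supremum in (3). Then $X_{\theta_N^*}\to\max_\Theta X$ almost surely.*

**Proof.** A continuous Gaussian process on a compact set has bounded variance and satisfies $\mathbb E\max_\Theta|X|<\infty$. Its posteriors under sequential sampling are continuous Gaussian processes that depend measurably on the data. See Bect et al. (2019, Sections 2.1–2.3) for these standard facts. Hence $\sigma<\infty$, and Proposition 1, (5) and (6) hold as before, with a supremum in (6) and a larger $\kappa$.

Let $b$ range over a countable dense subset of $\Theta$, and $B$ over a countable base of nonempty open subsets of $\Theta$. Repeat Step 2 of Appendix A with
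$$W=\Bigl(X_b-\sup_{\theta\in B}X_\theta\Bigr)^+,\qquad A=\{\theta_n^*\in B\text{ infinitely often}\}.$$
This is valid because $\mathbb E_nW\le\mathbb E_n[(X_b-X_{\theta_n^*})^+]$ whenever $\theta_n^*\in B$. It follows that, almost surely, $\sup_BX=\max_\Theta X$ for every $B$ that the recommendations visit infinitely often.

Shrinking $B$ to a cluster point of $(\theta_n^*)$ shows that this point maximizes $X$. Since every cluster point is a maximizer, compactness and continuity give the claim. ∎
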